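# Fast Congestion-Free Network Updates: Easy to Approximate, Intractable to Optimize

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network controller that reroutes traffic cannot control which flows adopt their new routes first. It therefore proceeds in rounds, each of which must respect link capacities whichever flows have switched. For splittable flows, the existence of such a schedule can be decided in polynomial time. However, the standard method for finding a fastest schedule can take exponential time, and the complexity of this task has remained open. We settle it at three levels of accuracy. A schedule within a factor $1+\epsilon$ of the fastest can be found in time polynomial in the input length and $1/\epsilon$. Estimating the optimal number of rounds within an additive error linear in the number of links is PSPACE-complete. The exact problem is EXPTIME-complete, so it has no polynomial-time algorithm, unconditionally. Both hardness results hold for two commodities in an acyclic network. One step in our lower bounds resembles the sandwich condition that Ge, Bastani and Bastani introduced to make algorithmic advice robust to selective compliance.

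## 1. Introduction

Operators of wide-area networks recompute their routing frequently in order to keep expensive links highly utilized. The switches, however, do not act simultaneously. During an update, some flows follow their new routes while others still follow the old ones, and this mixture can overload a link even though both routings are feasible. The SWAN system (Hong et al. 2013) introduced the standard remedy: pass through intermediate routings, chosen so that every mixture of two consecutive ones is feasible.

Each round takes time, so the operator wants as few as possible. Hong et al. test whether $T$ rounds suffice with a linear program whose size is proportional to $T$. Yet when links are nearly full, the optimal number of rounds, OPT, can be exponential in the input length. Brandt et al. (2016) showed that one can still decide in polynomial time whether a schedule *exists*. This leaves open whether a *fastest* schedule can be found efficiently. To our knowledge, neither a hardness result nor a polynomial-time constant-factor approximation was known.

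The question has a parallel in human-AI collaboration. Ge et al. (2023) ask when a recommendation cannot worsen fairness, whichever subset of it a decision-maker follows. Their answer is that every decision must move in a prescribed direction. All outcomes of selective compliance are then sandwiched between the old and new policies, and the worst compliance pattern is known in advance. A network update is a recommendation of the same kind, issued repeatedly. We use a deadline to force all quantities to move in one direction. The worst pattern then always compares *new* values of some quantities with *old* values of others, so the capacity constraints become a program that the schedule must execute.

This shows that deciding whether $\mathrm{OPT}\le T$ is EXPTIME-complete. The computation is delicate, however. In a network with $m$ edges, $3m+1$ extra rounds buy a small safety margin, and the problem drops to PSPACE. It remains PSPACE-hard even if we allow a further $\mathrm{OPT}^{1-\eta}$ rounds, for any fixed $\eta\in(0,1)$. Lastly, $\epsilon\cdot\mathrm{OPT}$ extra rounds suffice to smooth a schedule into polynomially many straight segments, which gives a fully polynomial-time approximation scheme.

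### 1.1. Related Literature

Foerster et al. (2019) survey consistent network updates. For splittable flows, the closest work is the two papers above. Hong et al. (2013) give the criterion in Lemma 1(i), and show that $\lceil 1/s\rceil-1$ rounds suffice if a fraction $s$ of every link is left unused. Brandt et al. (2016) decide feasibility by freeing capacity on as many edges as possible; our Lemma 3 is a quantitative form of their argument. Their hardness results concern integral or unsplittable flows, as do the complexity bounds of Foerster (2017), Amiri et al. (2019) and Henzinger et al. (2022). Our problem has no integrality constraints.

A second literature studies iteration over a horizon written in binary. Balaji et al. (2019) prove that value iteration is EXPTIME-complete, using a common offset to remove subtraction. A recent preprint (arXiv:2612.20477, Theorem 45) proves the same for binary runtime thresholds of linear constraint loops. Our Lemma 4 is an auxiliary result of this kind. We prove it directly because we need bounded states, bounded coefficients and a prescribed final state. These results do not apply to flow migration as they stand, since a migration round can always be reversed or spent idle.

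Several tools are borrowed. Fleischer and Skutella (2007) average over time to approximate quickest flows. Itai (1978) simulates linear constraints with two commodities. We store a stack in a real number (see Koiran et al. 1994) and relax products as in McCormick (1976). Monniaux (2017) uses a parabola to exclude convex combinations of machine states. Our PSPACE reduction starts from the theorem of Cai and Furst (1991), which builds on Barrington (1989).

## 2. Problem Formulation

**Routings.** Consider a directed network with $m$ edges and capacities $c_e$. There are $k$ commodities, each with a source, a sink and a demand. A *routing* is a nonnegative vector $x=(x_{ie})$ in which each $x_i$ is a flow meeting the demand of commodity $i$. Its *slack* on edge $e$ is $s_e(x)=c_e-\sum_i x_{ie}$. A *configuration* is a routing whose slacks are all nonnegative.

The input includes an old configuration $a$ and a new configuration $b$. All numbers are rational and written in binary. We let $L$ be the input length and $C=\max\{1,\max_e c_e\}$.

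**Compliance.** In a *round* $(x,x')$, the controller asks each commodity $i$ to switch from $x_i$ to $x'_i$. At any moment, an arbitrary subset of the commodities has complied.

**Definition 1.** A round is *safe* if the resulting routing is a configuration for every complying subset. A *schedule* with $T$ rounds is a sequence $x^0,\dots,x^T$ in which every round $(x^t,x^{t+1})$ is safe.

**Speed.** Let OPT be the least number of rounds in a schedule from $a$ to $b$, or $\infty$ if there is none. Since OPT may be exponential, we need a compact way to describe schedules.

**Definition 2.** A *phase* of length $N$ from $x$ to $x'$ is the sequence $x+\frac tN(x'-x)$, for $t=0,\dots,N$.

## 3. Characterization of Safe Schedules

As an example, let two commodities of unit demand exchange two parallel links of capacity $1+\delta$. Let $u$ and $v$ be the amounts they have moved so far. If neither moves backwards, a round is safe exactly when $u'\le v+\delta$ and $v'\le u+\delta$. These inequalities are necessary in any case, so $\mathrm{OPT}=\lceil1/\delta\rceil$, which is exponential in the bit length of $\delta$. Note also that each new value is bounded by an old one.

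In general, define $\rho_e(d)=\sum_i\max\{d_{ie},0\}$, and define the *margin* of a round on edge $e$ as
$$M_e(x,x')=c_e-\sum_i\max\{x_{ie},x'_{ie}\}=s_e(x)-\rho_e(x'-x).$$

**Lemma 1.** *(i) A round is safe if and only if all its margins are nonnegative. (ii) Schedules can be reversed and padded with idle rounds, and a convex combination of schedules of equal length is a schedule. (iii) A phase of length $N$ between configurations $x$ and $x'$ is a schedule if and only if*
$$\rho_e(x'-x)\le N s_e(x)\quad\text{and}\quad \rho_e(x-x')\le N s_e(x')\qquad(\forall e).\tag{1}$$

*Proof.* The worst subset for $e$ consists of the commodities whose flow on $e$ increases, which gives (i). Part (ii) holds because $M_e$ is symmetric and concave and $M_e(x,x)=s_e(x)$. The inequalities (1) say that the first and last rounds of the phase are safe, and every other round is a convex combination of these two. ∎

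Call an edge *frozen* if it has zero slack in every configuration reachable from $a$, and *free* otherwise. A few extra rounds buy a positive margin on every free edge.

**Proposition 1.** *One can compute in polynomial time a number $\gamma\in(0,1]$ such that the following hold whenever $\mathrm{OPT}<\infty$, with $N_{\max}=\lceil C/\gamma\rceil$ and $\sigma=\gamma^2/(4C)$.*

*(i) Some schedule from $a$ to $b$ consists of $m$ rounds, one phase of length $N_{\max}$, and $m$ more rounds.*

*(ii) Some schedule from $a$ to $b$ has $\mathrm{OPT}+3m+1$ rounds, of which the first $m$ and the last $m$ involve only configurations with $\mathrm{poly}(L)$ bits, and all others have margin at least $\sigma$ on every free edge.*

For the lower bounds, we use a more flexible language.

**Definition 3.** A *box system* has variables $z\in[0,D]^d$. For a round $(z,z')$, write $\hat z_j=\max\{z_j,z_j'\}$ and $\check z_j=\min\{z_j,z'_j\}$. The system has constraints of the form
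$$\sum_{j\in\mathcal P}\hat z_j-\sum_{j\in\mathcal N}\check z_j\le h,\tag{2}$$
where $\mathcal P$ and $\mathcal N$ are explicit lists of variables, possibly with repetitions. A round is *allowed* if it satisfies every constraint. A *run* is a sequence of points whose consecutive pairs are allowed rounds.

The next lemma resembles the sandwich argument of Ge et al. (2023, Theorem 1).

**Lemma 2.** *An allowed round satisfies (2) when each hatted or checked term is replaced by either its old or its new value. If $z\le z'$ coordinatewise, then the round is allowed if and only if every constraint satisfies*
$$\sum_{j\in\mathcal P}z'_j-\sum_{j\in\mathcal N}z_j\le h.\tag{3}$$

*Proof.* Both $z_j$ and $z'_j$ lie between $\check z_j$ and $\hat z_j$. If $z\le z'$, then $\check z=z$ and $\hat z=z'$. ∎

Two commodities suffice to simulate any box system at half speed.

**Proposition 2.** *Given a box system and rational points $z^\circ,z^1,z^*$ such that $(z^\circ,z^1)$ and $(z^*,z^*)$ are allowed, one can construct in polynomial time an acyclic two-commodity instance with the following properties for every $T\ge1$.*

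*(i) If some $T$-round run from $z^\circ$ to $z^*$ begins with $(z^\circ,z^1)$, then $\mathrm{OPT}\le 2T$.*

*(ii) If $\mathrm{OPT}\le 2T$, then there is a $T$-round run from $z^\circ$ to $z^*$.*

Both propositions are proved in Appendix A.1.

## 4. Computing Nearly Fastest Schedules

For fixed $N$, condition (1) is a system of linear inequalities once we add a variable for each positive part. We can therefore search over schedules with few phases by linear programming.

> **Algorithm 1.** *Input:* an instance and $\epsilon\in(0,1]$.
>
> 1. Set $\delta=\epsilon/10$, $\Lambda=\lceil\log_2(C(2m+N_{\max})/\sigma)\rceil$ and $J=\lceil 8(\Lambda+m)/\delta^3\rceil$.
> 2. For $T=0,\dots,J$, test whether there is a $T$-round schedule from $a$ to $b$. Return the first one found.
> 3. For $j=1,\dots,J$, find by binary search the least $N\le N_{\max}$ for which some schedule from $a$ to $b$ consists of $m$ rounds, $j$ phases of length $N$, and $m$ rounds.
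> 4. Return the shortest schedule found. If there is none, report $\mathrm{OPT}=\infty$.

**Theorem 1.** *Algorithm 1 runs in time polynomial in $L$ and $1/\epsilon$. If $\mathrm{OPT}<\infty$, it returns a schedule with at most $(1+\epsilon)\mathrm{OPT}$ rounds, as a list of phases. Otherwise it reports that no schedule exists.*

The proof is in Appendix A.2. One cannot simply interpolate between evenly spaced points of an optimal schedule. The speed of a phase is limited by the slack at its endpoints, which may be exponentially smaller than the slack in between. We therefore first average delayed copies of the schedule from Proposition 1, with geometrically decaying weights. After averaging, every slack changes slowly in *relative* terms, and interpolation loses little.

**Extensions.** Our upper bounds use only that routings form an explicitly given rational polyhedron of nonnegative vectors. They therefore also cover restrictions to given paths, and the variant in which each path of a commodity switches separately (let $i$ index the paths).

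## 5. Nearly Fastest vs. Fastest Schedules

Since feasibility and approximation are both tractable, one might expect the exact problem to be tractable too. It is not.

**Theorem 2.** *Deciding whether $\mathrm{OPT}\le T$, for $T$ given in binary, is EXPTIME-complete. This holds even for two commodities in an acyclic network.*

The reduction stores a value $y\in[0,1]$ at time $t$ as the pair $(t+1+y,\ t+1-y)$. Both entries are nondecreasing in time however $y$ changes, so (3) can impose linear rules between consecutive values. The same reduction shows that polynomial dependence on $1/\epsilon$ in Theorem 1 is unavoidable, with no complexity assumption.

**Corollary 1.** *For $0\le c<1/2$, no deterministic multitape Turing machine computes a number in $[\mathrm{OPT},(1+\epsilon)\mathrm{OPT}]$ in time $\mathrm{poly}(L)\,\epsilon^{-c}$.*

One may ask whether the difficulty lies only in the last few rounds. Our final result determines the complexity of the intermediate range.

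**Theorem 3.** *(i) A number in $[\mathrm{OPT},\ \mathrm{OPT}+3m+1]$ can be computed in polynomial space. (ii) For every fixed $\eta\in(0,1)$, computing a number in $[\mathrm{OPT},\ \mathrm{OPT}+3m+1+\mathrm{OPT}^{1-\eta}]$ is PSPACE-hard, even for two commodities in an acyclic network.*

Part (ii) needs a different construction. Spare rounds let a schedule introduce small errors, which a simulated Turing machine would amplify. We instead simulate a program that only copies registers, so that errors merely add up. All three proofs are in Appendix A.3.

## 6. Conclusion

We have determined the complexity of fastest congestion-free migration for splittable flows. The problem is polynomial for relative error $\epsilon$, PSPACE-complete for a wide range of additive errors, and EXPTIME-complete when solved exactly. The hard instances need exponentially many rounds, so they do not contradict the success of linear programming on networks with ample spare capacity. They show that this method cannot be made polynomial in general, while Algorithm 1 recovers nearly all of its benefit on every instance. We have not optimized the running time, and the best exponent of $1/\epsilon$ remains open.

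## References

Amiri SA, Dudycz S, Parham M, Schmid S, Wiederrecht S (2019) On polynomial-time congestion-free software-defined network updates. *IFIP Networking*.

Balaji N, Kiefer S, Novotný P, Pérez GA, Shirmohammadi M (2019) On the complexity of value iteration. *ICALP*.

Barrington DA (1989) Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. System Sci.* 38(1).

Brandt S, Foerster KT, Wattenhofer R (2016) On consistent migration of flows in SDNs. *IEEE INFOCOM*.

Cai JY, Furst M (1991) PSPACE survives constant-width bottlenecks. *Internat. J. Found. Comput. Sci.* 2(1).

Fleischer L, Skutella M (2007) Quickest flows over time. *SIAM J. Comput.* 36(6).

Foerster KT (2017) On the consistent migration of unsplittable flows: Upper and lower complexity bounds. *IEEE NCA*.

Foerster KT, Schmid S, Vissicchio S (2019) Survey of consistent software-defined network updates. *IEEE Commun. Surveys Tutorials* 21(2).

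Ge H, Bastani H, Bastani O (2023) Rethinking algorithmic fairness for human-AI collaboration. arXiv:2310.03647.

Henzinger M, Paz A, Pourdamghani A, Schmid S (2022) The augmentation-speed tradeoff for consistent network updates. arXiv:2211.03716.

Hong CY, Kandula S, Mahajan R, Zhang M, Gill V, Nanduri M, Wattenhofer R (2013) Achieving high utilization with software-driven WAN. *ACM SIGCOMM*.

Itai A (1978) Two-commodity flow. *J. ACM* 25(4).

Koiran P, Cosnard M, Garzon M (1994) Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* 132.

McCormick GP (1976) Computability of global solutions to factorable nonconvex programs: Part I. *Math. Programming* 10.

Monniaux D (2017) On the decidability of the existence of polyhedral invariants in transition systems. arXiv:1709.04382.

*On the termination of linear constraint loops* (2026). arXiv:2612.20477.

## Appendix A. Theoretical Results

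Symbols introduced within a proof are local to that proof.

### A.1. Proof of Results in Section 3

**Lemma 3.** *Every configuration reachable from $a$ agrees with $a$, commodity by commodity, on the frozen edges. Moreover, there is an $m$-round schedule with $\mathrm{poly}(L)$ bits from $a$ to a configuration with slack at least $\gamma$ on every free edge. Here $\gamma=2^{-\mathrm{poly}(L)}$ for a fixed polynomial.*

*Proof.* If $(x,x')$ is safe and $s_e(x)=0$, then $x'_{ie}\le x_{ie}$ for all $i$. If also $s_e(x')=0$, these are equalities. This proves the first claim.

Let $U_t$ be the set of edges with positive slack in some configuration reachable from $a$ in $t$ rounds. Then $U_t\subseteq U_{t+1}$. We show that the inclusion is strict if $U_t$ misses a free edge. By Lemma 1(ii), some $x$ reachable in $t$ rounds has positive slack on all of $U_t$. By the first paragraph, $x$ agrees with $a$ outside $U_t$.

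Take a schedule from $a$ that creates slack outside $U_t$, and let $y$ be its first configuration to do so. The predecessor of $y$ saturates the edges outside $U_t$ and agrees with $a$ on them. Hence $y_{ie}\le a_{ie}=x_{ie}$ for all $i$ and all $e\notin U_t$. For small $\theta>0$, the round $(x,\,x+\theta(y-x))$ is therefore safe, and it creates slack outside $U_t$.

It follows that $U_m$ contains every free edge. For each free $e$, maximize the final slack on $e$ over $m$-round schedules from $a$. This is a bounded linear program of size $\mathrm{poly}(L)$ with positive value. An optimal vertex has $\mathrm{poly}(L)$ bits, so the value is at least $2^{-\mathrm{poly}(L)}$. Averaging these schedules proves the claim. If no edge is free, use the idle schedule. ∎

**Proof of Proposition 1.** Reachability is an equivalence relation, so $a$ and $b$ have the same free edges. Lemma 3 gives $m$-round schedules $a=p^0,\dots,p^m=p$ and $b=q^0,\dots,q^m=q$, where $p$ and $q$ have slack at least $\gamma$ on every free edge.

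For (i), note that $p$ and $q$ agree on frozen edges and that $\rho_e(\pm(q-p))\le C$. Hence (1) holds for $p$, $q$ and $N_{\max}$.

For (ii), let $\theta=\gamma/(4C)$. Let $x^0,\dots,x^{\mathrm{OPT}+m}$ be an optimal schedule followed by the schedule from $b$ to $q$. Concatenate the following.

1. The $m$ rounds through the points $(1-\theta)a+\theta p^t$.
2. The $\mathrm{OPT}+m$ rounds through the points $(1-\theta)x^t+\theta p$. By concavity, their margins on free edges are at least $\theta\gamma=\sigma$.
3. One round from $(1-\theta)q+\theta p$ to $q$. Its margin is $s_e(q)-\theta\rho_e(p-q)$, which is at least $3\gamma/4\ge\sigma$ on free edges and zero on frozen edges.
4. The $m$ rounds from $q$ back to $b$.

The configurations in parts 1 and 4 have $\mathrm{poly}(L)$ bits. ∎

**Proof of Proposition 2.** For an occurrence $o$ of variable $j$ in a constraint, let $f_o(z)=z_j$ if $o$ is in $\mathcal P$, and $f_o(z)=D-z_j$ if $o$ is in $\mathcal N$. A constraint $\kappa$ of the form (2) is equivalent to
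$$\sum_{o\in\kappa}\bigl(D-\max\{f_o(z),f_o(z')\}\bigr)\ \ge\ d_\kappa:=|\mathcal P|D-h.\tag{4}$$
Constraints with $d_\kappa\le0$ always hold, so we delete them.

*The network.* Create an edge $e_o$ of capacity $D$, with its own two endpoints, for each occurrence $o$. A *connector* is an edge whose capacity is the total demand.

- For each variable $j$, add a node $n_j$ and an edge of capacity $D$ from source 1 to $n_j$. Using connectors, form two paths from $n_j$ to sink 1. The first passes through the edges $e_o$ of the occurrences of $j$ in lists $\mathcal P$, and the second through those in lists $\mathcal N$. Commodity 1 has demand $dD$.
- For each constraint $\kappa$, add a node $n_\kappa$ and an edge of capacity $d_\kappa$ from source 2 to $n_\kappa$. For each $o\in\kappa$, add connectors from $n_\kappa$ to the tail of $e_o$ and from the head of $e_o$ to sink 2. Commodity 2 has demand $\sum_\kappa d_\kappa$.

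The network is acyclic, and every configuration saturates the source edges. The $2d$ paths above are the only paths from source 1 to sink 1. So the flow of commodity 1 is described by a point $z\in[0,D]^d$, and it places $f_o(z)$ on $e_o$. If commodity 2 places $g_o$ on $e_o$, then $\sum_{o\in\kappa}g_o\ge d_\kappa$, because all flow leaving $n_\kappa$ next crosses one of these edges.

For each allowed round $(z,z')$, (4) lets us choose greedily numbers
$$0\le g_o\le D-\max\{f_o(z),f_o(z')\}\quad\text{with}\quad\sum_{o\in\kappa}g_o=d_\kappa.$$
Let $g(z,z')$ be the flow of commodity 2 that sends $g_o$ through $n_\kappa$ and $e_o$ directly to sink 2. Set $a=(z^\circ,g(z^\circ,z^1))$ and $b=(z^*,g(z^*,z^*))$.

(i) Given a run $z^0,\dots,z^T$, put $z^{T+1}=z^*$. For $t=0,\dots,T-1$, perform the two rounds
$$(z^t,g(z^t,z^{t+1}))\to(z^{t+1},g(z^t,z^{t+1}))\to(z^{t+1},g(z^{t+1},z^{t+2})).$$
Each round joins two configurations that differ in at most one commodity, so it is safe.

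(ii) Pad the schedule to $2T$ rounds. Let $z^t$ describe commodity 1 at time $2t$, and let $g$ be the flow of commodity 2 at time $2t+1$. Safety of the two adjacent rounds gives $g_o\le D-\max\{f_o(z^t),f_o(z^{t+1})\}$. Summing over $o\in\kappa$ gives (4). ∎

### A.2. Proof of Results in Section 4

**Proof of Theorem 1.** The numbers $J$ and $\log N_{\max}$ are polynomially bounded, and (1) is monotone in $N$. So the algorithm solves polynomially many linear programs of polynomial size. Any output is a schedule by Lemma 1. If $\mathrm{OPT}<\infty$, then Step 3 succeeds for every $j$, by Proposition 1(i) padded with idle phases. If $\mathrm{OPT}\le J$, then Step 2 returns an optimal schedule. We therefore assume $J<T:=\mathrm{OPT}<\infty$.

*Parameters.* Let $R=\lfloor\delta T/\Lambda\rfloor$, $w=R\Lambda$ and $h=\lfloor\delta R\rfloor$. Since $T>J$,
$$h\ge\frac{\delta^2T}{4\Lambda}\ge\frac1\delta,\qquad \max\{w,\ h,\ 3m+1\}\le\delta T.\tag{5}$$
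Proposition 1(i) gives $T\le2m+N_{\max}$, so $2^{-\Lambda}\le\sigma/(CT)\le\sigma/(CR)$.

*Averaging.* Let $y^0,\dots,y^{T_1}$, with $T_1=T+m+1$, be the schedule of Proposition 1(ii) without its first and last $m$ rounds. Extend it to all integer times by idling at both ends. Then $\sigma\le s_e(y^t)\le C$ for every free $e$ and every $t$.

Let $K$ be the probability distribution on $\{-w,\dots,w\}$ proportional to $(1+1/R)^{-|r|}$. Adjacent weights differ by a factor $1+1/R$, and
$$K(\pm w)\le(1+1/R)^{-R\Lambda}\le2^{-\Lambda}\le\sigma/(CR).$$
Put $z^t=\sum_rK(r)y^{t-r}$. Every round $(z^t,z^{t+1})$ is safe by Lemma 1(ii). Also, $z^{-w}=y^0$, and $z^t=y^{T_1}$ for $t\ge T_1+w$.

Fix a free edge $e$ and let $f_t=s_e(z^t)\ge\sigma$. Then
$$f_{t+1}=\sum_{r=-w-1}^{w-1}K(r+1)\,s_e(y^{t-r})\le\Bigl(1+\frac1R\Bigr)f_t+K(-w)C\le\Bigl(1+\frac2R\Bigr)f_t.$$
Symmetrically, $f_t\le(1+2/R)f_{t+1}$. Thus values of $f$ at times at most $h$ apart differ by a factor of at most $\exp(2\delta)\le1+3\delta$.

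*Interpolation.* Since $\rho_e$ is subadditive,
$$\rho_e(z^{t+h}-z^t)\le\sum_{r=t}^{t+h-1}\rho_e(z^{r+1}-z^r)\le\sum_{r=t}^{t+h-1}f_r\le(1+3\delta)hf_t.$$
Likewise, $\rho_e(z^t-z^{t+h})\le(1+3\delta)hf_{t+h}$. On frozen edges, both left-hand sides vanish. So the phase from $z^t$ to $z^{t+h}$ of length $N=\lceil(1+3\delta)h\rceil$ satisfies (1). By (5), $N\le(1+4\delta)h$.

Starting from $z^{-w}=y^0$, we reach $y^{T_1}$ with $j=\lceil(T_1+2w)/h\rceil$ such phases. By (5), $j\le2T/h\le8\Lambda/\delta^2\le J$. Hence Step 3 finds a schedule of length at most
$$2m+jN\le(1+4\delta)(T+3m+1+2w+h)\le(1+4\delta)^2\,T\le(1+\epsilon)T.\qquad∎$$

### A.3. Proof of Results in Section 5

A *trajectory* of a system $Ay+By'\le h$ is a sequence in $[0,1]^d$ whose consecutive pairs $(y,y')$ satisfy the system.

**Lemma 4.** *Fix a deterministic multitape Turing machine. Given an input $\omega$ and a positive integer $\tau\ge|\omega|$, one can construct in time $\mathrm{poly}(|\omega|,\log\tau)$ a system $Ay+By'\le h$, points $y^\circ,y^1,y^*\in[0,1]^d$ and an integer $T=O(\tau^2)$ with the following properties.*

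*(i) The entries of $A$ and $B$ are integers bounded by an absolute constant, and $(y^\circ,y^1)$ satisfies the system.*

*(ii) If the machine accepts $\omega$ within $\tau$ steps, then some $T$-step trajectory begins with $(y^\circ,y^1)$ and ends at $y^*$.*

*(iii) Otherwise, there is no $T$-step trajectory from $y^\circ$ to $y^*$.*

*Proof.* *A sweeping machine.* Store the tapes in a word of $2^n-1=O(\tau)$ bits, initially zero, kept on an input stack. There is also an output stack, initially empty, and a control state $\kappa$ of $\mathrm{poly}(|\omega|,\log\tau)$ bits, initially zero.

A *sweep* has $2^n$ steps. In each step but the last, the machine pops a bit $\beta$ from the input stack, computes $(\kappa',\tilde\beta)=\Gamma(\kappa,\beta)$ by a circuit $\Gamma$, and pushes $\tilde\beta$ on the output stack. In the last step, the *turn*, it updates $\kappa$ using $\beta=0$ and exchanges the stacks.

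The control holds a step counter, from which it knows the address of the bit being read. It also holds the state, head positions and scanned symbols of the Turing machine. The first sweep writes $\omega$, which is built into $\Gamma$. Two sweeps simulate each Turing step, one to read and one to write. A final sweep erases the word. In its last step, $\kappa$ becomes all ones if the machine has accepted, and all zeros otherwise. The total is $T=(2\tau+2)2^n=O(\tau^2)$ steps, and $\Gamma$ can be built from NAND gates in the stated time.

*The system.* Encode a stack with bits $\beta_1,\beta_2,\dots$, from the top, by
$$\xi=\sum_i\beta_i4^{-i}\in[0,1/3]\quad\text{and}\quad\psi=\xi^2.$$
The *main* coordinates of $y$ are $\kappa$, a separate $n$-bit counter $\chi$, and the encodings $(\xi,\psi)$ and $(\tilde\xi,\tilde\psi)$ of the input and output stacks.

The *auxiliary* coordinates describe the step taken from $y$. They are $\beta$, two numbers $\nu$ and $\tilde\nu$, the gates of $\Gamma$, and the gates of a second NAND circuit. The second circuit reads only $\chi$. It outputs $\chi+1\bmod 2^n$ and a flag $\phi$ that equals 1 exactly when $\chi=2^n-1$. We impose the following constraints.

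(a) A gate $g$ with inputs $g_1,g_2$ satisfies $g\ge1-g_1$, $g\ge1-g_2$ and $g\le2-g_1-g_2$. The vectors $\kappa'$ and $\chi'$ equal the corresponding circuit outputs. On Boolean inputs, these constraints force the correct values.

(b) We have $\xi,\tilde\xi,\xi',\tilde\xi'\le1/3$ and
$$\max\{0,\ \xi'-(1-\beta)/3\}\le\nu\le\min\{\xi',\ \beta/3\}.$$
The same holds with $(\tilde\nu,\tilde\beta,\tilde\xi)$ in place of $(\nu,\beta,\xi')$. For Boolean bits, these inequalities say that $\nu=\beta\xi'$ and $\tilde\nu=\tilde\beta\tilde\xi$.

(c) If $\phi=0$, then
$$4\xi=\beta+\xi',\quad16\psi=\beta+2\nu+\psi',\quad4\tilde\xi'=\tilde\beta+\tilde\xi,\quad16\tilde\psi'=\tilde\beta+2\tilde\nu+\tilde\psi.$$

(d) If $\phi=1$, then $\beta=\xi=\psi=0$, $(\xi',\psi')=(\tilde\xi,\tilde\psi)$ and $\tilde\xi'=\tilde\psi'=0$.

Each equation $F=0$ in (c) and (d) has $|F|\le16$ on the unit cube. We write it as $|F|\le16\phi$ in (c), and as $|F|\le16(1-\phi)$ in (d). After clearing the denominator 3, all coefficients are bounded integers.

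The true computation gives a trajectory; let $y^\circ$ and $y^1$ be its first two points. The auxiliary coordinates of its last point are unconstrained, and we set them to zero. Let $y^*$ have $\kappa$ all ones and every other coordinate zero. Then (i) and (ii) hold.

*Proof of (iii).* Consider any $T$-step trajectory from $y^\circ$. By (a), $\chi$ and $\phi$ are always correct. We show that if the main coordinates are correct at the start of a sweep, then they are correct at the start of the next.

Let $\Delta=\psi-\xi^2$. Combining the two lower bounds in (b) with weights $1-\beta$ and $\beta$ gives $\nu\ge\beta\xi'-\beta(1-\beta)/3$. Hence, in each step before the turn, (c) yields
$$16\Delta=\Delta'+\beta(1-\beta)+2(\nu-\beta\xi')\ \ge\ \Delta'+\tfrac13\beta(1-\beta).$$
At the start of the sweep $\Delta=0$, so $\Delta\le0$ until the turn. If some popped $\beta$ were fractional, $\Delta$ would become negative and stay negative. But (d) requires $\Delta=0$ at the turn. So all popped bits $\beta_1,\beta_2,\dots$ are Boolean.

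Since $\xi=0$ at the turn, the value of $\xi$ at the start of the sweep is $\sum_i\beta_i4^{-i}$. By uniqueness of finite base-4 expansions, the popped bits are the stored bits. Now (a)–(d) force the correct control states, pushes and exchange.

By induction, the final $\kappa$ is that of the true computation, which proves (iii). ∎

**Proof of Theorem 2.** By Lemma 1, the question is a linear program of size $\mathrm{poly}(L,T)$, so it is in EXPTIME.

For hardness, apply Lemma 4 to an exponential-time machine, with $\tau$ its time bound. Add the rows $0\le y'_j\le1$ to the system. We build a box system with $D=T+2$, a clock variable $z_0$, and variables $z_j^+,z_j^-$ for each coordinate $j$. Let $\Phi_t(y)$ be the point
$$z_0=t+1,\qquad z_j^\pm=t+1\pm y_j.$$
Impose the speed limits
$$\hat z_0-\check z_0\le1,\qquad\hat z_j^++\hat z_j^--\check z_j^+-\check z_j^-\le2.\tag{6}$$
For each row $\alpha\cdot y+\alpha'\cdot y'\le h$, impose
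$$\sum_j|\alpha'_j|\bigl(\hat z_j^{\,\mathrm{sgn}\,\alpha'_j}-\check z_0\bigr)+\sum_j|\alpha_j|\bigl(\hat z_0-\check z_j^{\,-\mathrm{sgn}\,\alpha_j}\bigr)\le h+\|\alpha\|_1+\|\alpha'\|_1,\tag{7}$$
omitting terms with zero coefficient. The coefficients are bounded integers, so this system has polynomial size.

For a round $(\Phi_t(y),\Phi_{t+1}(y'))$, substitute new values for hats and old values for checks. The left side of (7) becomes $\alpha\cdot y+\alpha'\cdot y'+\|\alpha\|_1+\|\alpha'\|_1$. Thus condition (3) for (7) is exactly the original row.

Set $z^\circ=\Phi_0(y^\circ)$, $z^1=\Phi_1(y^1)$ and $z^*=\Phi_T(y^*)$. For $y,y'\in[0,1]^d$, we have $\Phi_t(y)\le\Phi_{t+1}(y')$. By Lemma 2, every trajectory of at most $T$ steps gives a run. In particular, $(z^\circ,z^1)$ is allowed. The round $(z^*,z^*)$ is also allowed, because there the left side of (7) is
$$\alpha\cdot y^*+\alpha'\cdot y^*\le\alpha\cdot y^\circ+\alpha'\cdot y^1+\|\alpha\|_1+\|\alpha'\|_1.$$

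Conversely, take a $T$-round run from $z^\circ$ to $z^*$. In total, $z_0$ rises by $T$ and $z_j^++z_j^-$ rises by $2T$. By (6), they rise by exactly 1 and 2 in every round. So the point at time $t$ is $\Phi_t(y^t)$ for some real vector $y^t$. By Lemma 2, consecutive vectors satisfy every row, so they form a trajectory from $y^\circ$ to $y^*$.

Proposition 2 now gives an instance in which $\mathrm{OPT}\le2T$ if and only if the machine accepts. ∎

**Proof of Corollary 1.** Choose $c'$ with $2c<c'<1$. By the time hierarchy theorem, some language is decidable in time $O(2^n)$ but not in time $O(2^{c'n})$. The reduction above maps its inputs of length $n$, in polynomial time, to instances with $T=O(4^n)$. For $\epsilon=1/(4T)$, the estimate is less than $2T+1$ if and only if $\mathrm{OPT}\le2T$. The assumed algorithm would therefore decide the language in time $\mathrm{poly}(n)\,2^{2cn}$, a contradiction. ∎

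**Proof of Theorem 3(i).** Suppose $\mathrm{OPT}<\infty$, and take the schedule of Proposition 1(ii). Its configurations lie in the polytope of configurations that agree with $a$ on frozen edges. The vertices of this polytope have $\mathrm{poly}(L)$ bits.

Leave the configurations of the first and last $m$ rounds unchanged. Write each other configuration as a convex combination of at most $km+1$ vertices. Round each weight up or down to a multiple of $2^{-B}$, keeping the sum equal to 1. Margins on frozen edges do not change, and the others change by at most $k(km+1)C2^{-B}$. This is at most $\sigma$ for some $B=\mathrm{poly}(L)$, so the result is a schedule.

Thus, for a fixed polynomial bound on the bit length of configurations, the shortest schedule obeying the bound has between $\mathrm{OPT}$ and $\mathrm{OPT}+3m+1$ rounds. A nondeterministic machine can guess such a schedule one configuration at a time while counting rounds. By Savitch's theorem, its length is computable in polynomial space. ∎

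**Proof of Theorem 3(ii).** We use the following theorem of Cai and Furst (1991). For each language in PSPACE, there are a polynomial $P$ and maps $\pi_{\omega,i}$ from $\{1,\dots,5\}$ to itself, computable in polynomial time from $(\omega,i)$, such that $\omega$ is in the language if and only if $\pi_{\omega,2^{P(|\omega|)}}\circ\dots\circ\pi_{\omega,1}$ fixes 1.

*Step 1: A copying program.* Take ten one-bit registers $A_1,\dots,A_5,B_1,\dots,B_5$. Initially $A_1=1$ and the rest are 0. For each map $\pi$, from last to first, execute $B_u:=A_{\pi(u)}$ for all $u$, and then $A_u:=B_u$ for all $u$. Finally, copy $A_1$ to every other register.

Each instruction $u\to v$ copies a register $u$ to a different register $v$, and it is computable in polynomial time from $\omega$ and its index. All registers end at 1 if $\omega$ is in the language, and at 0 otherwise. By repeating the last instruction, we may assume there are $2^{n-1}$ instructions, with $n=\mathrm{poly}(|\omega|)$.

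*Step 2: Timing signals.* Let $K=2^\lambda\ge8$, with $\lambda$ chosen later, and let $T=2^nK$. *Slot* $j$ consists of the rounds from $t$ to $t+1$ with $jK\le t<(j+1)K$. Instruction $i$, counted from 0, has *write slot* $2i$ and *check slot* $2i+1$. Let $\operatorname{dist}(t)$ be the distance from $t$ to the nearest multiple of $K$.

For $0\le t\le T$, let $X_0(t)=t$. For $1\le\ell\le n+2$, let $T_\ell=T/2^\ell$ and
$$X_\ell=\min\{X_{\ell-1},\ 2T_\ell-X_{\ell-1}\},\qquad R_\ell^\pm=\max\{0,\ \pm(X_{\ell-1}-T_\ell)\}.$$
Then $X_\ell(t)$ is the distance from $t$ to the nearest multiple of $2T_\ell$. All these signals are 1-Lipschitz, and
$$R^+_\ell+X_\ell\le X_{\ell-1},\qquad R_\ell^-+X_\ell+X_{\ell-1}\le2T_\ell.\tag{8}$$
The first inequality is tight when $R_\ell^+=0$, and the second when $R_\ell^-=0$. Also, $R^-_{n+2}(t)=\max\{0,K/4-\operatorname{dist}(t)\}$.

Fix $\ell\le n$. Throughout a slot, endpoints included, one of $R_\ell^+,R_\ell^-$ is zero and the other is at least $\operatorname{dist}(t)$. Let $G_\ell=1$ if the latter is $R_\ell^+$, and $G_\ell=0$ otherwise. The bits $G_1,\dots,G_n$ are the reflected Gray code of the slot number, which is therefore computable from them in polynomial time. So we can build a polynomial-size circuit of binary AND and OR gates on the literals $G_\ell,\neg G_\ell$ with the following outputs.

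- $p_v$ is true exactly in the write slots of instructions with target $v$.
- $q_{uv}$, for $u\ne v$, is false exactly in the check slots of instructions $u\to v$.

Assign each gate an *intended value* by reading $G_\ell$ as $R^+_\ell$, $\neg G_\ell$ as $R_\ell^-$, AND as minimum and OR as maximum. Intended values are 1-Lipschitz. Throughout a slot, false gates have intended value zero, and true gates have intended value at least $\operatorname{dist}(t)$. Add an OR gate $q^0_{uv}$ with inputs $q_{uv}$ and $R^-_{n+2}$. Let $H$ be the depth of the resulting circuit. Neither $n$ nor $H$ depends on $\lambda$.

*Step 3: The box system.* Let $D=T^2$ and $V=K^2/8$. The variables are:

- $x_\ell$ and $r_\ell^\pm$, with intended values $X_\ell$ and $R_\ell^\pm$;
- the gates, whose inputs at depth zero are the $r^\pm_\ell$;
- counters $o_\ell$, for $\ell\ge1$, with intended values $\sum_{t'<t}X_\ell(t')$;
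- $q^1_{uv},\dots,q_{uv}^\lambda$, where the intended value of $q^i_{uv}$ is $2^i$ times that of $q^0_{uv}$;
- a variable $\mu_v$ for each register.

The constraints are
$$\hat x_0-\check x_0\le1,\qquad\hat o_\ell-\check o_\ell-\check x_\ell\le1,\tag{9}$$
$$\hat r^+_\ell+\hat x_\ell-\check x_{\ell-1}\le3,\qquad\hat r_\ell^-+\hat x_\ell+\hat x_{\ell-1}\le2T_\ell+3,\tag{10}$$
$$\hat g-\check g_1\le3,\ \ \hat g-\check g_2\le3\ \ \text{(AND)},\qquad\hat g-\check g_1-\check g_2\le3\ \ \text{(OR)},\tag{11}$$
$$\hat q_{uv}^{\,i+1}-2\check q^{\,i}_{uv}\le2^{i+1}\quad(0\le i<\lambda),\tag{12}$$
$$\hat\mu_v-\check\mu_v-\check p_v\le0,\qquad\hat\mu_v-\check\mu_u-\check q^{\,\lambda}_{uv}\le0.\tag{13}$$
Let $z^\circ$ and $z^1$ have the intended values at times 0 and 1, with each $\mu_v$ equal to $V$ times the initial content of register $v$. Let $z^*$ have the intended values at time $T$, with every $\mu_v=V$. In particular, $o_\ell=TT_\ell/2$ in $z^*$. These points are computable in time polynomial in $|\omega|$ and $\lambda$.

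*Step 4: The intended run.* The intended values lie in $[0,D]$. They satisfy (9)–(12), by (8) and the Lipschitz property.

Between instructions, let each $\mu_v$ be $V$ times the content of register $v$. During a write slot, move the target towards its new value by up to $\min\{\operatorname{dist}(t),\operatorname{dist}(t+1)\}$ per round. These allowances sum to $K^2/4-K/2\ge V$, so the move can be completed. Registers are otherwise held fixed. This satisfies the first constraint in (13).

The second constraint in (13) holds in the check slots of $u\to v$, where $\mu_u$ and $\mu_v$ are equal and constant. In every other slot,
$$q^0_{uv}\ge\max\{\operatorname{dist}(t),\ K/4-\operatorname{dist}(t)\}\ge K/8,$$
so $q^\lambda_{uv}\ge V$ and the constraint holds as well.

This $T$-round run begins with $(z^\circ,z^1)$, and it ends at $z^*$ if $\omega$ is in the language. In either case $(z^*,z^*)$ is allowed: (9)–(12) hold by Lemma 2 applied to the last round, and (13) holds because all $\mu_v$ are equal.

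*Step 5: Every short run keeps time.* Now consider any run from $z^\circ$ to $z^*$ with $T+w$ rounds, where $\lambda+3\le w\le T$. We use the first part of Lemma 2 throughout. Let $E_\ell=\sum_{t<T}|x_\ell(t)-X_\ell(t)|$.

By (9), $t-w\le x_0(t)\le t$, so $E_0\le wT$. For $\ell\ge1$, (10) gives
$$x_\ell\le\min\{x_{\ell-1},\ 2T_\ell-x_{\ell-1}\}+3\le T.$$
Hence $\sum_{t<T}\max\{x_\ell-X_\ell,0\}\le E_{\ell-1}+wT$.

Since $o_\ell$ reaches its target, (9) gives $\sum_{t<T+w}(x_\ell(t)+1)\ge\sum_{t<T}X_\ell(t)$. Hence $\sum_{t<T}(x_\ell-X_\ell)\ge-2wT$. Using $|y|=2\max\{y,0\}-y$, we obtain $E_\ell\le2E_{\ell-1}+4wT$, and so $E_\ell\le5\cdot2^\ell wT$. Therefore
$$\operatorname{err}(t):=w+\sum_{\ell=0}^{n+2}|x_\ell(t)-X_\ell(t)|\quad\text{satisfies}\quad\sum_{t<T}\operatorname{err}(t)\le2^{n+6}wT.\tag{14}$$

If $R_\ell^\pm(t)=0$, then (10) and the equality case of (8) give $r_\ell^\pm(t)\le\operatorname{err}(t)$. By (11) and induction, a gate of depth $i$ whose intended value at time $t$ is zero has actual value at most $3^i\operatorname{err}(t)$. Let $Z=3^H$. If the intended value of $q^0_{uv}(t)$ is zero, then (12) gives
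$$q^\lambda_{uv}(t)\le K\bigl(q^0_{uv}(t)+\lambda\bigr)\le2KZ\operatorname{err}(t).\tag{15}$$

*Step 6: Errors add up.* We claim that if register $v$ holds 0 after $i$ instructions, then
$$\mu_v(2iK)\le5Z\sum_{t<2iK}\operatorname{err}(t).$$
This holds for $i=0$. By (13), outside its own write slots a register rises by at most $Z\operatorname{err}(t)$ in round $t$. This proves the induction step for every register other than the target of the current instruction $u\to v$.

If $v$ holds 0 after this instruction, then $u$ held 0 before it. Let $S$ be the sum of $\operatorname{err}$ over the instruction's two slots. At least $K/2$ times in the check slot have $\operatorname{dist}(t)\ge K/4$, and at these times the intended value of $q^0_{uv}$ is zero. One of them, $t^*$, has $\operatorname{err}(t^*)\le2S/K$. By (13) and (15),
$$\mu_v(t^*)\le\mu_u(t^*)+4ZS.$$
Within the two slots, the rise of $\mu_u$ before $t^*$ and the rise of $\mu_v$ after $t^*$ total at most $ZS$. This proves the claim.

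Suppose $\omega$ is not in the language. By the claim and (14), every register has $\mu_v(T)\le5Z\,2^{n+6}wT$. In the last $w$ rounds, (10) gives $r^\pm_\ell\le3T$, so (11) bounds every gate by $3ZT$. Thus $\mu_v$ rises by at most a further $3ZwT$. Since it ends at $V$,
$$T^2/2^{2n+3}=V<2^{n+9}ZwT.$$
This is false for $w=T/2^{3n+2H+12}$. For this $w$, there is therefore no run with $T+w$ rounds, provided that $w$ is an integer and $w\ge\lambda+3$.

*Step 7: The gap.* Apply Proposition 2. The number $m$ of edges is polynomial in $|\omega|$ and $\lambda$, while $T=2^{n+\lambda}$. We can therefore take $\lambda$ polynomial in $|\omega|$ and so large that $w$ is an integer and
$$w\ge T^{1-\eta}+3m+\lambda+3.$$
If $\omega$ is in the language, then $\mathrm{OPT}\le2T$, so the estimate is at most $2T+3m+1+(2T)^{1-\eta}\le2(T+w)$. Otherwise, the estimate is at least $\mathrm{OPT}>2(T+w)$. The estimate thus decides the language. ∎
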